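\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\avg}[1]{\langle #1\rangle_T}
\newcommand{\re}{\operatorname{Re}}

\title{On the Limits of Insensitivity in Large Loss Systems\\ with Adaptive Multiserver Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a loss system with $n$ servers and Poisson arrivals in which each job is given up to $d$ servers and obtains a strictly concave speed-up. Job sizes have a general distribution with finite mean and are unknown to the dispatcher. The load is fixed and non-degenerate: the optimal fluid allocation uses all the capacity and mixes two degrees of parallelism. We ask how fast the best assignment scheme approaches zero blocking and the minimum mean response time.

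We show that the answer depends on the complex zeros of an explicit Laplace transform. If the sizes have a density and the transform has no zero in the closed right half-plane, the optimal gap is $(C^*+o(1))\log n/n$, and the constant $C^*$ is explicit and insensitive to the size distribution. If the transform has a zero in the open right half-plane, the optimal gap is $\Theta(1/\sqrt n)$. For every strictly concave speed-up, mixtures of exponentials are of the first kind, and deterministic or nearly deterministic sizes are of the second. The boundary case between the two is not treated.

We also study a graded version of the greedy scheme which sees only the number of idle servers. Without knowing the load, the speed-up or the size distribution, it comes within a factor $O(\log\log n)$ of the optimal gap for exponential, Pareto (Lomax) and heavy-tailed Weibull sizes. For distributions of the second kind with a density and no zero on the imaginary axis, its gap is $\Omega(1/\log n)$.
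\end{abstract}

\section{Introduction}

Consider a pool of $n$ identical servers with no waiting room, fed by a Poisson stream of jobs of rate $n\lambda$. When a job arrives, a dispatcher either blocks it or gives it $j\le d$ idle servers. The job keeps these servers until it finishes, and it runs $s_j$ times faster than it would on one server. The dispatcher does not know the size of the job. We would like to block almost no jobs and to make the mean response time as small as possible. How well can this be done in a large finite system, and does the answer depend on the distribution of the job sizes?

Ghanbarian, Mukhopadhyay, Guillemin and Mazumdar~\cite{GMGM} studied such \emph{adaptive multiserver jobs} for exponential sizes and a linear speed-up. In that case parallelism costs nothing, and the greedy scheme, which takes as many idle servers as it can, is asymptotically optimal. They proposed concave speed-up as a further problem. With a concave speed-up, every additional server makes a job consume more server time, so parallelism has to be rationed. The best limiting response time $D^*$ is then the value of a linear program~\cite{GMMG}, whose solution gives each job either $k$ or $k+1$ servers for some $k$.

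There are good reasons to expect the size distribution to play no role. The linear program involves only the mean size, and classical multi-rate loss systems are insensitive~\cite{Kaufman,Zachary}. However, a dispatcher that wants to keep nearly all servers busy without blocking must correct random fluctuations by switching between $k$ and $k+1$ servers. Such a switch has two opposite effects: the job holds one more server now, and it releases all its servers earlier. The timing of the second effect depends on the whole size distribution. We find that for one class of distributions this timing does not matter, even for the leading constant of the optimality gap. For another class it makes the fluctuations impossible to correct.

\subsection{Contributions}

Throughout, the speed-up is strictly concave, the dispatcher has access to all servers, and the load is fixed with $s_{k+1}/(k+1)<\lambda<s_k/k$ for some $1\le k<d$. The size distribution $F$ has mean one and tail $\bar F$. The \emph{gap} of a scheme is the excess over $D^*$ of its long-run cost per job, where an accepted job costs its response time and a blocked job costs a fixed, sufficiently large penalty. Let $\Delta_n^*$ be the smallest gap over all schemes, including those that use the entire history. Define
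\begin{equation}\label{eq:K}
K(t)=(k+1)\bar F(s_{k+1}t)-k\bar F(s_kt),\qquad \hat K(z)=\int_0^\infty e^{-zt}K(t)\,dt .
\end{equation}
Our main results are the following.

\begin{itemize}
\item If $F$ has a density and $\hat K$ has no zero with $\re z\ge0$, then $\Delta^*_n\sim C^*\log n/n$. The constant $C^*$ is explicit and depends only on $\lambda$ and the speed-up. For each $\varepsilon>0$, one scheme that does not depend on $F$ attains it within a factor $1+\varepsilon$ (Theorem~\ref{thm:min}). All mixtures of exponential distributions are covered.

\item If $\hat K$ has a zero with $\re z>0$, then $\Delta_n^*=\Theta(1/\sqrt n)$ (Theorem~\ref{thm:nonmin}). No feedback then improves on the order achieved by static randomization. This happens for deterministic sizes and for Erlang sizes of sufficiently high order, under every speed-up and load as above.

\item We study the \emph{graded greedy} scheme, which gives $\min(d,\lceil I/L\rceil)$ servers to a job that finds $I$ servers idle. The case $L=1$ is the greedy scheme of~\cite{GMGM}. With $L=\lceil\log n\log\log n\rceil$ it needs no knowledge of $\lambda$, the speed-up or $F$. Its gap is then $O(L/n)$ for a class that contains the exponential, the Pareto (Lomax) and the Weibull distributions with shape at most one. If instead $F$ has a density and $\hat K$ has a zero with $\re z>0$ and none with $\re z=0$, the same scheme has gap $\Omega(1/\log n)$ (Theorem~\ref{thm:greedy}).
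\end{itemize}

The proofs do not use a Markov generator. We write the number of busy servers as a convolution of the past decisions plus a noise term, and the zeros of $\hat K$ decide whether this convolution can be inverted in a stable and causal way. No moment of $F$ beyond the first is needed.

\subsection{Related Work}

Logarithmic gaps are known for admission control and pricing in loss systems. Building on Morrison~\cite{Morrison}, Xie, Gurvich and K\"u\c{c}\"ukyavuz~\cite{XGK} show that overloaded Markovian loss networks with a non-degenerate linear program lose $\Theta(\log n)$ per unit time against the fluid bound. Bray~\cite{Bray} shows, for two classes, that a short lookahead makes this loss bounded. For general holding times, Balseiro, Ma and Zhang~\cite{BMZ} obtain a loss of $O(\log^2 n)$ in non-degenerate pricing problems with discrete valuations, using the insensitivity of loss systems with state-dependent arrival rates. The idea of a logarithmic reserve of idle servers comes from this literature. There the decision is whether a job enters, whereas here it also changes how long the job stays. Our square-root lower bound holds even though the linear program is non-degenerate.

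A different line of work concerns malleable jobs, whose allocation can change while they run. Berg, Dorsman and Harchol-Balter~\cite{BDH} show that equal sharing is insensitive, and that it is optimal for exponential sizes and a common concave speed-up. Li, Harchol-Balter and Berg~\cite{LHB} give mean-field optimal policies for several job classes; their state-dependent policy is analyzed under a global attractor assumption.

In linear control theory, it is classical that zeros in the right half-plane limit the accuracy of every regulator~\cite{KS,SBG}. We borrow this principle and the term \emph{minimum phase}. Lemma~\ref{lem:fluid} is an averaging principle in the spirit of Hunt and Kurtz~\cite{HK}, proved here for general sizes.

The work closest to ours is~\cite{GMMG}, the sequel to~\cite{GMGM}. It identifies the fluid optimum for a concave speed-up and proposes a randomized scheme whose probabilities are computed from the load. For exponential sizes it proves asymptotic optimality by Stein's method, and it reports simulations in which that scheme appears insensitive. We take the fluid optimum and a variant of the static scheme from that paper. Our results concern the best of all schemes, general sizes, and a scheme that does not know the load. Unlike~\cite{GMGM}, we do not consider sampling of servers or loads that vary with $n$.

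\subsection{General Notation and Organization}

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the model and on parameters that have been fixed, but not on $n$, on time or on the scheme. All estimates are for sufficiently large $n$. For $g$ on $[0,\infty)$, we write $\hat g$ for its Laplace transform and $(g*u)(t)=\int_0^\infty g(r)u(t-r)\,dr$. For a process $X$, we put $\avg{X}=T^{-1}\int_0^T\E[X(t)]\,dt$.

Section~\ref{sec:model} describes the model and its fluid limits. Sections~\ref{sec:min} and~\ref{sec:nonmin} find the optimal gap for the two classes of size distributions. Section~\ref{sec:greedy} treats the graded greedy scheme, and Section~\ref{sec:conclusion} concludes. The appendices recall the standard results that we use.

\section{System Model}\label{sec:model}

The system has $n$ servers and starts empty. Jobs arrive as a Poisson process of rate $n\lambda$. Their sizes are independent copies of a random variable $S>0$ with distribution $F$ and mean one. A job that is given $j\in\{1,\dots,d\}$ servers holds them for time $S/s_j$, and $j=0$ means that it is blocked. We assume that $s_0=0$, $s_1=1$, and that the increments $s_j-s_{j-1}$ are positive and strictly decreasing. The mean server time used by a job is $w_j=j/s_j$, with $w_0=0$. It is strictly increasing in $j$.

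We assume that $\lambda w_k<1<\lambda w_{k+1}$ for some $1\le k<d$. This covers every $\lambda\in(s_d/d,1)$ except $d-2$ values. Below that range there is room to give $d$ servers to almost every job, and above it blocking cannot vanish. Define $p\in(0,1)$ and $D^*$ by
\begin{equation}\label{eq:p}
\lambda\big((1-p)w_k+pw_{k+1}\big)=1,\qquad D^*=\frac{1-p}{s_k}+\frac{p}{s_{k+1}} .
\end{equation}
Put $\pi_k^*=1-p$, $\pi^*_{k+1}=p$, and $\pi_j^*=0$ for other $j$. Let $\gamma=s_{k+1}-s_k$ and $b=s_k-k\gamma$. Both are positive.

Let $\mathcal H_t$ be the history of arrivals, allocations, completions and random draws of the dispatcher up to time $t$. Let $I(t)$ be the number of idle servers, taken right-continuous. A \emph{scheme} is an $(\mathcal H_t)$-predictable probability vector $(A_0(t),\dots,A_d(t))$ with $A_j(t)=0$ for $j>I(t-)$. A job arriving at time $t$ is given $j$ servers with probability $A_j(t)$, independently of its size. For $t<0$ we set $A_0(t)=1$.

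Over a horizon $T$, the blocking probability $P_b$ and the mean response time $D$ of accepted jobs are given by $P_b=\avg{A_0}$ and $(1-P_b)D=\sum_{j\ge1}\avg{A_j}/s_j$. Fix any blocking penalty $\beta>1/b$. The gap of a scheme is
\[
\Delta=\limsup_{T\to\infty}\big[(1-P_b)D+\beta P_b\big]-D^*,
\]
and $\Delta_n^*$ is its infimum over all schemes. The rates and the constant $C^*$ below do not depend on $\beta$.

\medskip\noindent\textbf{Static Scheme}: Each job draws $j$ from $\pi^*$. It is given $j$ servers if that many are idle, and it is blocked otherwise.

\medskip\noindent\textbf{Threshold Rules}: A job that finds $x$ idle servers is given $a(x)\le x$ servers, where $a$ is nondecreasing. We call $j$ a \emph{wide level} of the rule if $a=j$ on at least $c\log n$ consecutive integers.

\subsection{Comparison with the Fluid Optimum}

A job that was given $j$ servers occupies on average $K_j(r)=j\bar F(s_jr)$ servers at age $r$. Note that $\int K_j=w_j$ and $K=K_{k+1}-K_k$. Define the noise $W$ by
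\begin{equation}\label{eq:volterra}
n-I(t)=n\lambda\sum_{j=1}^d(K_j*A_j)(t)+W(t).
\end{equation}
Appendix~\ref{app:tail} defines the sum $\Sigma[h]$ of a function $h$ over all jobs, its compensator $\bar\Sigma[h]$, and their difference $M[h]$. In that notation, $W(t)=M[h]$ with $h_j(r,x)=j\ind\{r\le t<r+x/s_j\}$ and $h_0=0$. In particular $\E[W(t)]=0$. We measure waste by
\[
B(t)=\sum_{j\ne k,k+1}A_j(t),\qquad Y(t)=\frac{I(t)}n+B(t).
\]

\begin{lem}\label{lem:gap}
There are constants $c_j>0$ such that, under every scheme,
\begin{equation}\label{eq:gap}
\Delta=\limsup_{T\to\infty}\Big[\frac{\gamma}{b\lambda}\frac{\avg{I}}n+\sum_{j\ne k,k+1}c_j\avg{A_j}\Big].
\end{equation}
Hence $\Delta$, $\limsup_T\avg{Y}$ and $\limsup_T(P_b+|D-D^*|)$ agree up to constant factors.
\end{lem}

\begin{proof}
By strict concavity, $s_j\le b+\gamma j$, with equality only for $j=k,k+1$. Thus $1/s_j=(1-\gamma w_j)/b+c_j$ for $j\ge1$, where $c_k=c_{k+1}=0$ and the other $c_j$ are positive. In particular $D^*=(1-\gamma/\lambda)/b$. Put $c_0=\beta-1/b$. Averaging~\eqref{eq:volterra} gives $\lambda\sum_jw_j\avg{A_j}=1-\avg{I}/n+o(1)$ as $T\to\infty$, and substituting yields~\eqref{eq:gap}. The last claim follows because the excess cost equals $(1-P_b)(D-D^*)+(\beta-D^*)P_b$ and $D$ is bounded.
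\end{proof}

We call $F$ \emph{minimum phase} if it has a density and $\hat K$ has no zero with $\re z\ge0$. We call it \emph{non-minimum phase} if $\hat K$ has a zero with $\re z>0$. Both notions are relative to the given speed-up and $k$. If $\phi$ is the Laplace transform of $\bar F$, then $\hat K_j(z)=w_j\phi(z/s_j)$ and
\begin{equation}\label{eq:Khat}
z\hat K(z)=1-(k+1)\E[e^{-zS/s_{k+1}}]+k\,\E[e^{-zS/s_k}].
\end{equation}

\begin{lem}\label{lem:examples}
For every speed-up and load as above:
\begin{enumerate}[(i)]
\item every mixture of exponential and Erlang-2 distributions is minimum phase;
\item the deterministic distribution is non-minimum phase, and so is every distribution sufficiently close to it in the weak topology.
\end{enumerate}
\end{lem}

\begin{proof}
(i) For the exponential and Erlang-2 distributions with rate $y$, $\re\phi(\mathrm i\omega)$ equals $y/(y^2+\omega^2)$ and $2y^3/(y^2+\omega^2)^2$ respectively. So for any mixture it is positive and decreasing in $|\omega|$. Therefore $\re\hat K(\mathrm i\omega)\ge(w_{k+1}-w_k)\re\phi(\mathrm i\omega/s_k)>0$. The bounded harmonic function $\re\hat K$ is the Poisson integral of its boundary values, so it is positive for $\re z\ge0$.

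(ii) Put $y=z/s_{k+1}$ and $\alpha=s_{k+1}/s_k-1\in(0,1/k)$. For $S=1$, expression~\eqref{eq:Khat} vanishes exactly when $e^y=k+1-ke^{-\alpha y}$. For $\re y\ge0$, the right side has real part at least one. Hence
\[
y\mapsto 2\pi\mathrm i+\operatorname{Log}(k+1-ke^{-\alpha y})
\]
maps the closed right half-plane to itself, and its derivative has modulus at most $k\alpha<1$. Let $y$ be its fixed point. If $\re y=0$, then $|k+1-ke^{-\alpha y}|=1$. This forces $e^{-\alpha y}=1$ and then $y=2\pi\mathrm i$, which is impossible because $0<\alpha<1$. So $\re y>0$. Weak convergence of distributions implies locally uniform convergence of~\eqref{eq:Khat} on $\re z>0$, and the zero persists by Hurwitz's theorem.
\end{proof}

\begin{remark}
Part (ii) covers Erlang distributions of high order, and also distributions of arbitrarily large variance. Zeros on the imaginary axis are exceptional in the following sense. Let $F$ be of phase type, and let $K_e$ be the kernel~\eqref{eq:K} of the exponential distribution. The rational function $\hat K/\hat K_e$ is bounded on $\re z\ge0$ and tends to one at infinity. It is therefore either identically one or real at only finitely many points of the axis. So the mixture $(1-y)F+y\,\mathrm{Exp}(1)$ has a zero on the axis for only finitely many $y\in[0,1]$.
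\end{remark}

\subsection{Fluid Limits}

In this subsection $F$ has a density $f$. Put $f_j(r)=s_jf(s_jr)$ and $\rho_j=f_j*A_j$. One may think of $n\lambda\rho_j$ as the departure rate of jobs with $j$ servers. Since $(K_j*A_j)'=jA_j-j\rho_j$, equation~\eqref{eq:volterra} becomes
\begin{equation}\label{eq:dI}
dI=n\lambda\sum_{j=1}^dj(\rho_j-A_j)\,dt-dW .
\end{equation}
We measure the distance from the optimal operating point by
\[
\Xi(t)=\frac{I(t)}n+\sum_{j=1}^d|\rho_j(t)-\pi_j^*| .
\]

Divide each unit interval $[v,v+1]$, $v=0,1,\dots$, into $\lceil n/\sqrt{\log n}\rceil$ equal slots. Let $N_l$ be the number of arrivals in slot $l$, and let $\delta_lX$ be the increment of a process $X$ over it. The unit interval is \emph{regular} if
\[
\sum_lN_l\le2n,\qquad\max_lN_l\le\sqrt n,\qquad|W(v)|+\sum_l|\delta_lW|\le n(\log n)^{-1/5}.
\]
A general interval is regular if it is covered by regular unit intervals.

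\begin{lem}\label{lem:regular}
Under every scheme, each unit interval is regular with probability at least $1-e^{-n^{1/3}}$.
\end{lem}

\begin{proof}
The first two conditions follow from Poisson tail bounds. For any fixed choice of signs, $\pm W(v)+\sum_l\pm\delta_lW$ equals $M[h]$ for some $h$ with $|h|\le3d$, because a job affects only $W(v)$ and the slots in which it arrives and leaves. Moreover, $h_j(r,x)$ vanishes unless $[r,r+x/s_j]$ meets $[v,v+1]$. So~\eqref{eq:bernstein} applies with $V\le Cn$, and $M[h]$ exceeds $n(\log n)^{-1/5}$ with probability at most $2\exp(-cn(\log n)^{-2/5})$. There are at most $\exp(Cn(\log n)^{-1/2})$ choices of signs, and a union bound completes the proof.
\end{proof}

The next lemma is a deterministic statement about sample paths.

\begin{lem}\label{lem:fluid}
For a sequence $n\to\infty$, take sample paths and times $t_n$ such that $[t_n-H_n,t_n+H_n]$ is regular, where $H_n\to\infty$. Shift $t_n$ to the origin. Along a subsequence, $A_j\to u_j$ weakly-$*$ in $L^\infty(\R)$, and the following hold.
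\begin{enumerate}[(i)]
\item Locally uniformly, $\rho_j\to f_j*u_j$ and $1-I/n\to q:=\lambda\sum_jK_j*u_j$. The function $q$ is Lipschitz with values in $[0,1]$, and $\dot q=\lambda(\sum_jju_j-m)$, where $m=\sum_jjf_j*u_j$.
\item Suppose that on an open interval $q\equiv1$ and the schemes follow threshold rules with wide level $j$. Then, almost everywhere on that interval, $m\le j$ implies $u_i=0$ for all $i>j$, and $m\ge j$ implies $u_i=0$ for all $i<j$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The $A_j$ are bounded, so a weakly-$*$ convergent subsequence exists. Their convolutions with a fixed integrable function are equicontinuous, and hence converge locally uniformly. On slot $l=[t',t'']$ we have $I(t')-dN_l\le I\le I(t'')+dN_l$. By~\eqref{eq:dI}, the oscillation $\omega_l$ of $I$ on this slot therefore satisfies
\[
\omega_l\le C\sqrt{\log n}+|\delta_lW|+2dN_l .
\]
On a regular unit interval this gives $\sup|W|=o(n)$ and $\sum_l\omega_l\le Cn$. Part (i) now follows from~\eqref{eq:volterra}.

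(ii) Suppose $a=j$ on $[x_0,x_0+\ell]$, where $\ell\ge c\log n$. Put $\chi(x)=\min(1,(x-x_0)^+/\ell)$ and $\Phi(x)=\int_0^x\chi$, and write $m_n=\sum_ii\rho_i$. By the mean value theorem, $\delta_l\Phi(I)=\chi_l\,\delta_lI$ for some $\chi_l\in[0,1]$ with $|\chi_l-\chi(I(t))|\le\omega_l/\ell$ throughout the slot. We sum over the slots in a fixed compact subinterval and use~\eqref{eq:dI}:
\[
\sum_l\delta_l\Phi(I)=n\lambda\int\chi(I)\big(m_n-a(I)\big)dt+O\Big(\sum_l|\delta_lW|+\frac{\sqrt{\log n}}{\ell}\sum_l\omega_l\Big).
\]
The error term is $o(n)$. So is the left side, because it telescopes and $0\le\Phi(I)\le I=o(n)$. We have $\chi=0$ where $a<j$ and $\chi=1$ where $a>j$. Hence the integrand is at most $(m_n-j)^+-(a(I)-j)^+$. In the limit,
\[
\sum_i(i-j)^+u_i\le(m-j)^+\quad\text{a.e.}
\]
Since $\dot q=0$ gives $\sum_iiu_i=m$, we also have $\sum_i(j-i)^+u_i\le(j-m)^+$. These two inequalities prove (ii).
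\end{proof}

\begin{cor}\label{cor:small}
Suppose that $F$ has a density and $\hat K$ has no zero on the imaginary axis. For every $\eta>0$ there is $H$ such that, for $n\ge H$ and under every scheme, $\Xi(t)\le\eta$ whenever $[t-H,t+H]$ is regular and $\int_{t-H}^{t+H}Y\le1/H$.
\end{cor}

\begin{proof}
Otherwise there are counterexamples with $H\to\infty$. Their fluid limit has $q\equiv1$ and $u_j=0$ for $j\ne k,k+1$. By~\eqref{eq:p}, this means that $K*(u_{k+1}-p)=0$ on $\R$. Wiener's theorem (Appendix~\ref{app:analysis}) gives $u=\pi^*$. Hence $\Xi(t_n)\to0$, a contradiction.
\end{proof}

\section{Minimum-Phase Job Sizes}\label{sec:min}

Suppose that the departure rates are at their optimal values and that every arriving job takes $k$ servers. The number of busy servers then behaves like a compound Poisson process with cumulant function $n\lambda\Gamma$ per unit time, where
\begin{equation}\label{eq:Gamma}
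\Gamma(\theta)=e^{k\theta}+(1-p)e^{-k\theta}+pe^{-(k+1)\theta}-2 .
\end{equation}
The function $\Gamma$ is strictly convex and tends to infinity, with $\Gamma(0)=0$ and $\Gamma'(0)=-p$. So it has a unique positive root $\zeta$. For example, $e^\zeta=(1+\sqrt{1+4p})/2$ when $k=1$. We show that a reserve of about $\zeta^{-1}\log n$ idle servers is both sufficient and necessary.

\begin{lem}\label{lem:tails}
Let $F$ have a density, and fix $\theta\in(0,\zeta)$. There is $\eta>0$ with the following property. Suppose that during a fixed interval $[t-1,t]$ the scheme follows a threshold rule with $a(x)\le k$ for $x\le\Lambda$ and $a(x)\ge k+1$ for $x>\Lambda$, where $\Lambda=o(n)$. Let $G_t$ be the event that $\Xi\le\eta$ on $[t-1,t]$. Then, for all $x>0$,
\[
\Prob(I(t)\le\Lambda-x,\,G_t)\le Ce^{-\theta x},\qquad\Prob(I(t)\ge\Lambda+x,\,G_t)\le Ce^{-cx}.
\]
\end{lem}

\begin{proof}
Let $N(v)$ be the number of arrivals and $R(v)$ the number of servers released in $(t-v,t]$. For $v,v'\in[0,1]$ with $|v-v'|\le1/n$, write $Z=kN(v')-R(v)=\Sigma[h]$. Here $h$ is the sum of an arrival term $y\ge0$ and a departure term $y'\le0$. For numbers of opposite signs, $e^{y+y'}-1\le(e^y-1)+(e^{y'}-1)$. Hence, on $G_t$,
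\[
\bar\Sigma[e^{\theta h}-1]\le n\lambda\Big[(e^{k\theta}-1)v'+\sum_j(e^{-j\theta}-1)\int_{t-v}^t\rho_j\Big]\le C+n\lambda v\,(\Gamma(\theta)+\eta).
\]
Since $\Gamma(\theta)<0$, inequality~\eqref{eq:exp} gives, for all small $\eta$,
\begin{equation}\label{eq:chernoff}
\E[e^{\theta Z};G_t]\le Ce^{-cnv}.
\end{equation}

Suppose $I(t)\le\Lambda-x$, and consider the last time in $(t-1,t]$ at which $I$ jumps from above $\Lambda$ to $\Lambda$ or below. All later arrivals take at most $k$ servers. If this time lies in $(t-(l+1)/n,\,t-l/n]$, then $Z\ge x-d$ with $v=l/n$ and $v'=(l+1)/n$. If there is no such time, then $Z\ge x-\Lambda$ with $v=v'=1$. By~\eqref{eq:chernoff}, the first probability is at most $Ce^{-\theta x}(\sum_le^{-cl}+e^{\theta\Lambda-cn})\le Ce^{-\theta x}$.

For the second bound, use $Z'=R(v')-(k+1)N(v)$ and the last upward crossing of $\Lambda$. The function $\Gamma$ is replaced by $e^{-(k+1)\theta'}+(1-p)e^{k\theta'}+pe^{(k+1)\theta'}-2$, whose derivative at zero is $p-1<0$. So~\eqref{eq:chernoff} holds for $Z'$ with some fixed $\theta'>0$ and all small $\eta$, with constants independent of $\eta$. If there is no crossing, then $Z'\ge x-\eta n$ on $G_t$. This contributes at most $Ce^{-\theta'x+\theta'\eta n-cn}\le Ce^{-\theta'x}$ when $\eta$ is small.
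\end{proof}

We must also show that a threshold rule keeps the departure rates near their optimal values. The zeros of $\hat K$ enter here. We use short static phases to bring the system near the operating point.

\medskip\noindent\textbf{Reserve Scheme}: Fix $\varepsilon>0$, and let $\Lambda=\lceil(1+\varepsilon)\zeta^{-1}\log n\rceil$. Divide time into cycles of length $n^3$. During the first $n$ time units of each cycle, use the static scheme. During the rest, give a job $k+1$ servers if $I>\Lambda$, give it $k$ servers if $k\le I\le\Lambda$, and block it otherwise.

\begin{lem}\label{lem:stable}
Let $F$ be minimum phase and $\eta>0$. For large $n$ the following holds under the reserve scheme. If a cycle starts at $t_0$ and $[t_0,t_0+2n^3]$ is regular, then $\Xi<\eta$ on $[t_0+n,t_0+n^3]$.
\end{lem}

\begin{proof}
We may assume $d\eta<\min(p,1-p)$. Suppose the claim fails along a sequence of sample paths, and let $t_n\ge t_0+n$ be the first time at which $\Xi\ge\eta$. Take a fluid limit around $t_n$ along which $t_0+n-t_n\to t_*\in[-\infty,0]$.

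On $(-\infty,t_*)$ the scheme is static. There $v_j=\pi_j^*-u_j\ge0$ for $j\ge1$, and $1-q=\lambda\sum_jK_j*v_j$. No job is blocked where $q<1$, so $v_j=0$ almost everywhere on that set. On the other hand, $K_j$ is positive near zero, so $q<1$ at every Lebesgue point at which $v_j>0$. Thus $u=\pi^*$ and $q=1$ on $(-\infty,t_*)$.

On $(t_*,0)$, the choice of $t_n$ gives $|m-k-p|\le d\eta$. Where $q<1$, we have $u_{k+1}=1$ and hence $\dot q=\lambda(k+1-m)\ge c$. If $q<1$ at some point of this interval, then going backwards in time we obtain $q(t_*)<1$ if $t_*$ is finite, and negative values of $q$ otherwise. Both are impossible, so $q\equiv1$. Since $k$ is a wide level and $m>k$, Lemma~\ref{lem:fluid}(ii) gives $u_0=0$.

It follows that $K*(u_{k+1}-p)=0$ on $(-\infty,0]$. As $K(0)=1$, we have $(1+z)\hat K(z)=1+\hat g(z)$ with $g=K+K'$ integrable. This function has no zero with $\re z\ge0$. By the Paley--Wiener theorem (Appendix~\ref{app:analysis}), there is a finite signed measure $\mu$ on $[0,\infty)$ with $(\mu*K)(r)=e^{-r}$. Convolving with $\mu$ gives $\int_0^\infty e^{-r}(u_{k+1}(t-r)-p)\,dr=0$ for all $t\le0$. Therefore $u=\pi^*$ almost everywhere on $(-\infty,0]$. Hence $\Xi(t_n)\to0$, a contradiction.
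\end{proof}

We now show that no scheme can manage with a smaller reserve, even if it uses the ages of all jobs.

\begin{lem}\label{lem:lower}
If $F$ has a density and $\hat K$ has no zero on the imaginary axis, then
\[
\liminf_{n\to\infty}\frac{n\Delta_n^*}{\log n}\ge\frac{\gamma}{b\lambda\zeta}.
\]
\end{lem}

\begin{proof}
Otherwise there are $\varepsilon\in(0,1/3)$ and, for infinitely many $n$, schemes with $\Delta\le(1-3\varepsilon)\gamma\log n/(b\lambda\zeta n)$. Put
\[
x_n=(1-2\varepsilon)\zeta^{-1}\log n,\qquad\nu=x_n/\Gamma'(\zeta),\qquad\tau=\nu/(n\lambda).
\]
Let $t$ be uniform on $[0,T_n]$ and independent of the system, with $T_n$ sufficiently large. Lemma~\ref{lem:gap} and Markov's inequality give $\Prob(I(t)\le x_n)\ge\varepsilon$. Together with Lemma~\ref{lem:regular} and Corollary~\ref{cor:small}, they also give $\Xi(t)\to0$ in probability.

Let $N$ be the number of arrivals in $(t,t+\tau]$ with size greater than $s_d\tau$. Any of these jobs that is accepted is still present at time $t+\tau$. Let $R$ be the number of servers released in $(t,t+\tau]$ by jobs present at $t$, and put $Z=kN-R$. If $Z>I(t)$, then some job arriving in $(t,t+\tau]$ is given fewer than $k$ servers. By Lemma~\ref{lem:gap}, the expected number of such jobs is at most $C\nu\log n/n$. Hence
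\begin{equation}\label{eq:rare}
\Prob(Z>I(t))\le C(\log n)^2/n .
\end{equation}

Given $t$ and $\mathcal H_t$, the jobs in service finish independently of each other and of future arrivals. A job of age $r$ with $j$ servers finishes by time $t+\tau$ with probability
\[
\alpha_j(r)=1-\bar F(s_j(r+\tau))/\bar F(s_jr),
\]
which we take to be zero if $\bar F(s_jr)=0$. Among the jobs with $j$ servers, let $U_j$ be the sum of those probabilities that are at most $\sqrt\tau$, and let $U_j'$ be the sum of the others.

As $\tau\to0$, the functions $f_j^\tau(r)=\tau^{-1}\bar F(s_jr)\alpha_j(r)$ converge to $f_j$ in $L^1$, and $\alpha_j(r)=O(\tau)$ for almost every $r$. So $f_j^\tau\ind\{\alpha_j>\sqrt\tau\}\to0$ in $L^1$, which gives $\E[U'_j]=o(\nu)$. The compensator of $U_j$ is
\[
\nu\big((f_j^\tau\ind\{\alpha_j\le\sqrt\tau\})*A_j\big)(t)=\nu\,(\rho_j(t)+o(1)),
\]
and by~\eqref{eq:iso} it differs from $U_j$ by at most $\nu\sqrt\tau$ in mean square. Thus $U_j/\nu\to\pi_j^*$ and $U'_j/\nu\to0$ in probability. Consequently there are events $\mathcal E_n$, determined by $t$ and $\mathcal H_t$ and of probability at least $\varepsilon/2$, on which $I(t)\le x_n$ and these limits hold uniformly.

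Along any sequence of histories in $\mathcal E_n$, and for every real $\theta$,
\[
\frac1\nu\log\E[e^{\theta Z}\mid t,\mathcal H_t]=\bar F(s_d\tau)(e^{k\theta}-1)+\frac1\nu\sum\log\big(1+\alpha_j(r)(e^{-j\theta}-1)\big)\longrightarrow\Gamma(\theta),
\]
where the sum is over the jobs in service. Since $x_n=\nu\Gamma'(\zeta)$ and $\Gamma(\zeta)=0$, the G\"artner--Ellis theorem (Appendix~\ref{app:analysis}) gives $\Prob(Z>x_n\mid t,\mathcal H_t)\ge e^{-(\zeta+o(1))x_n}$. This holds uniformly on $\mathcal E_n$, because the sequence of histories was arbitrary. So $\Prob(Z>I(t))\ge n^{-1+2\varepsilon-o(1)}$, which contradicts~\eqref{eq:rare}.
\end{proof}

Combining these lemmas gives the exact asymptotics of the optimal gap.

\begin{thm}\label{thm:min}
In the model of Section~\ref{sec:model}, suppose that $F$ has a density and $\hat K$ has no zero with $\re z\ge0$. Then
\[
\Delta_n^*=(C^*+o(1))\frac{\log n}n,\qquad C^*=\frac{s_{k+1}-s_k}{\lambda\zeta\,\big((k+1)s_k-ks_{k+1}\big)},
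\]
where $\zeta$ is the positive root of~\eqref{eq:Gamma}. For each $\varepsilon>0$, the reserve scheme has long-run blocking probability $O(1/n)$ and gap at most $(1+\varepsilon)C^*\log n/n+O(1/n)$. Neither $C^*$ nor the scheme depends on $F$.
\end{thm}

\begin{proof}
Note that $C^*=\gamma/(b\lambda\zeta)$, so the lower bound is Lemma~\ref{lem:lower}. For the reserve scheme, apply Lemma~\ref{lem:tails} with $\theta=\zeta/(1+\varepsilon)$. Let $t$ be at least $n+1$ time units into its cycle. By Lemmas~\ref{lem:regular} and~\ref{lem:stable}, $G_t$ fails with probability at most $2n^3e^{-n^{1/3}}$. Hence
\[
\E[I(t)]\le\Lambda+C,\qquad\E[B(t)]=\Prob(I(t)<k)\le C/n .
\]
The remaining times form a fraction $O(n^{-2})$ of each cycle. The bound on the gap follows from~\eqref{eq:gap}, and $\varepsilon$ is arbitrary.
\end{proof}

\section{Non-Minimum-Phase Job Sizes}\label{sec:nonmin}

Now suppose that $\hat K(z_0)=0$ and $\sigma=\re z_0>0$. No density is needed in this section. If future occupancy is weighted by $e^{-z_0r}$, a job has the same expected weight whether it is given $k$ or $k+1$ servers. Switching between the two therefore cannot cancel the noise in this weighted average. The noise must be absorbed by idle servers or by wasteful decisions.

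\begin{lem}\label{lem:zero}
Let $\Upsilon(t)=\int_0^\infty e^{-\sigma r}Y(t+r)\,dr$. There is $\delta_0>0$ such that every scheme with $\limsup_TP_b\le1/2$ satisfies
\[
\liminf_{T\to\infty}\avg{\min(1,\sqrt n\,\Upsilon)}\ge\delta_0 .
\]
\end{lem}

\begin{proof}
Fix $t$. Let $h_0=0$ and $h_j(r,x)=\ind\{r>t\}\,je^{-z_0(r-t)}(1-e^{-z_0x/s_j})/z_0$ for $j\ge1$. Then
\[
\int_0^\infty e^{-z_0r}\big(n-I(t+r)\big)dr=X_t+\Sigma[h],
\]
where $X_t$ is the contribution of the jobs that arrived by time $t$. It is measurable with respect to the $\sigma$-field $\mathcal F_t$ of Appendix~\ref{app:tail}. For $r>t$ we have $\E[h_j(r,S)]=e^{-z_0(r-t)}\hat K_j(z_0)$. Since $\hat K_k(z_0)=\hat K_{k+1}(z_0)$,
\[
\bar\Sigma[h]=\frac{n\lambda\hat K_k(z_0)}{z_0}+O\Big(n\int_0^\infty e^{-\sigma r}B(t+r)\,dr\Big).
\]
So, with $M=M[h]$, there is an $\mathcal F_t$-measurable $X'_t$ such that
\begin{equation}\label{eq:pinned}
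|X'_t+M|\le Cn\Upsilon(t).
\end{equation}

We have $\E[M\mid\mathcal F_t]=0$, and~\eqref{eq:bernstein} applied to the real and imaginary parts gives $\E|M|^4\le Cn^2$. Because $|e^{-z_0S/s_j}|<1$, identity~\eqref{eq:iso} gives
\[
\E|M|^2\ge cn\int_0^\infty e^{-2\sigma r}\big(1-\E[A_0(t+r)]\big)dr .
\]
Now let $t$ be uniform on $[0,T]$ with $T$ large, so that $\E|M|^2\ge cn$. Let $M'$ be a conditionally independent copy of $M$ given $t$ and $\mathcal F_t$, and put $U=|M-M'|/\sqrt n$. Then $\E[U^2]\ge c$ and $\E[U^4]\le C$. Since $U^2\le\min(1,U)(U+U^2)$, the Cauchy--Schwarz inequality gives $\E[\min(1,U)]\ge c$. Finally,~\eqref{eq:pinned} and the triangle inequality give $\E[\min(1,U)]\le C\avg{\min(1,\sqrt n\,\Upsilon)}$.
\end{proof}

\begin{thm}\label{thm:nonmin}
In the model of Section~\ref{sec:model}, suppose that $\hat K$ has a zero with $\re z>0$. Then $\Delta_n^*=\Theta(1/\sqrt n)$, and the static scheme attains this order. In particular, every scheme satisfies $\limsup_T(P_b+|D-D^*|)\ge c/\sqrt n$.
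\end{thm}

\begin{proof}
If $\limsup_TP_b>1/2$, then $\Delta\ge c$. Otherwise, Lemma~\ref{lem:zero} gives $\delta_0\le\sigma^{-1}\sqrt n\limsup_T\avg{Y}$. The lower bounds follow from Lemma~\ref{lem:gap}.

Under the static scheme, the system is a classical multi-rate loss system, whose stationary law is insensitive~\cite{Kaufman,Zachary}. The number of busy servers is distributed as $X=kX_k+(k+1)X_{k+1}$ conditioned on $X\le n$, where the $X_j$ are independent Poisson variables with means $n\lambda\pi_j^*/s_j$. Since $\E[X]=n$, the central limit theorem gives $\Prob(X\le n)\to1/2$. Every atom of $X_k$, and hence of $X$, has mass $O(1/\sqrt n)$. The blocking probability is therefore at most $\Prob(n-k\le X\le n)/\Prob(X\le n)=O(1/\sqrt n)$. As $A_j\le\pi_j^*$ for $j\ge1$, the gap is at most $\beta$ times the blocking probability.
\end{proof}

\begin{remark}
Lemma~\ref{lem:zero} uses only that the scheme is $(\mathcal F_t)$-predictable. The lower bound therefore holds even if the dispatcher learns the size of each job immediately after assigning it.
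\end{remark}

\section{Unknown System Parameters}\label{sec:greedy}

The static and reserve schemes need $k$ and $p$, and hence the load and the speed-up. We now consider a scheme that needs neither.

\medskip\noindent\textbf{Graded Greedy Scheme}: Fix an integer $L=L(n)$ with $\log n\le L=o(n)$. A job that finds $x$ idle servers is given $\min(d,\lceil x/L\rceil)$ of them.

\medskip
This is a threshold rule with wide levels $1,\dots,d-1$, and Lemma~\ref{lem:tails} applies with $\Lambda=kL$. An allocation other than $k$ or $k+1$ requires $|I-kL|\ge L$. So, with $\eta$ and $G_t$ as in that lemma for $\theta=\zeta/2$,
\begin{equation}\label{eq:greedyY}
\E[Y(t);G_t]\le C\big(L/n+e^{-cL}\big),\qquad t\ge1 .
\end{equation}

There is no static phase now, so we need global stability of the fluid limit. We prove it when $F$ is of \emph{Thorin type}, by which we mean that
\begin{equation}\label{eq:thorin}
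\phi(z)=\exp\Big(-\int_0^\infty\log(1+z/y)\,\mu(dy)\Big)
\end{equation}
for a probability measure $\mu$. Equivalently, the probability density $\bar F$ is a generalized gamma convolution: the relation $z\phi(z)\to1$ as $z\to\infty$ forces its drift to be zero and its Thorin measure to have mass one. Hyperbolically completely monotone densities are generalized gamma convolutions~\cite[Chapter~5]{Bondesson}. This covers the exponential tail, the Pareto (Lomax) tails $(1+x/x_0)^{-\alpha}$ with $\alpha>1$, and the Weibull tails $\exp(-(x/x_0)^\alpha)$ with $0<\alpha\le1$. By Appendix~\ref{app:analysis}(iv), \eqref{eq:thorin} implies that $\phi$ is a Stieltjes function. So $F$ is a mixture of exponentials and is minimum phase.

\begin{lem}\label{lem:global}
Let $F$ be of Thorin type and $\eta>0$. For large $n$, under the graded greedy scheme, $\Xi(t)\le\eta$ whenever $[t-n,t+n]$ is regular.
\end{lem}

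\begin{proof}
By Lemma~\ref{lem:fluid}, it suffices to show that every fluid limit has $q\equiv1$ and $u=\pi^*$.

\emph{Step 1: inverting the kernels.} We use Appendix~\ref{app:analysis}(iv). By~\eqref{eq:thorin}, $1/\phi$ is a weighted geometric mean of complete Bernstein functions, so it is one itself. Its value at zero and its growth at infinity give
\[
\frac j{\hat K_j(z)}=s_j+z+\int_0^\infty(1-e^{-zr})\,\Pi_j(dr),\qquad\int\min(1,r)\,\Pi_j(dr)<\infty,
\]
for a positive measure $\Pi_j$. Similarly, $\phi(z/s_i)/\phi(z/s_j)$ is a weighted geometric mean of the functions $(y+z/s_j)/(y+z/s_i)$. It is therefore a bounded complete Bernstein function if $i>j$, and a bounded Stieltjes function if $i<j$. Hence $\hat K_i/\hat K_j=i/j+\hat g_{ij}$, where
\[
g_{ij}\ge0\ \text{ for }i<j,\qquad g_{ij}\le0\ \text{ for }i>j,\qquad\int g_{ij}=\frac{w_i}{w_j}-\frac ij .
\]
Here $g_{jj}=g_{0j}=0$. It follows that $q=\lambda K_j*\xi_j$ for each $j\ge1$, where
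\[
\xi_j=\frac1j\sum_iiu_i+\sum_ig_{ij}*u_i .
\]
Extend $K_j$ by zero to negative times, and let $K_j'$ be its distributional derivative. The measure $K_j'+s_jK_j+\int(K_j-K_j(\cdot-r))\,\Pi_j(dr)$ is finite, because $\|K_j-K_j(\cdot-r)\|_1\le C\min(1,r)$. Its Laplace transform is the constant $j$, so it is an atom of mass $j$ at zero. Convolving it with $\lambda\xi_j$ gives
\begin{equation}\label{eq:invert}
\lambda j\xi_j(t)=\dot q(t)+s_jq(t)+\int_0^\infty\big(q(t)-q(t-r)\big)\Pi_j(dr)\quad\text{a.e.}
\end{equation}

\emph{Step 2: all capacity is used.} Suppose $\underline q=\inf_\R q<1$. Where $q<1$, we have $u_d=1$ and so $\xi_d\ge1$. There~\eqref{eq:invert} gives
\[
\dot q(t)\ge\lambda d-s_d-\int_0^\infty\min\big(Cr,\,q(t)-\underline q\big)\,\Pi_d(dr).
\]
We have $\lambda d>s_d$, and the integral tends to zero as $q(t)\downarrow\underline q$. So for some $\delta>0$, $\dot q\ge\delta$ almost everywhere on $\{q<\underline q+\delta\}$. Going backwards in time from a point of this set, $q$ decreases without bound, which is impossible. Hence $q\equiv1$.

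\emph{Step 3: the allocation is optimal.} Now $\sum_iiu_i=m$. By Lemma~\ref{lem:fluid}(ii), $u$ does not charge both sides of any level $1,\dots,d-1$. So $u_i=(1-|m-i|)^+$. Equation~\eqref{eq:invert} becomes
\begin{equation}\label{eq:m}
\frac mj=\frac1{\lambda w_j}-\sum_ig_{ij}*u_i,\qquad j=1,\dots,d .
\end{equation}
Let $w(\cdot)$ be the piecewise linear interpolation of $w_0,\dots,w_d$. It is strictly increasing, and $\lambda w(k+p)=1$.

If $\sup m>1$, write $\sup m=j+y$ with $1\le j<d$ and $y\in[0,1]$. Then $u_{j+1}\le y$, and $u_i=0$ for $i>j+1$. The signs of the $g_{ij}$ in~\eqref{eq:m} give
\[
\frac{j+y}j\le\frac1{\lambda w_j}+y\Big(\frac{j+1}j-\frac{w_{j+1}}{w_j}\Big),
\]
which rearranges to $\lambda w(j+y)\le1$. So in all cases $\sup m\le k+p$.

Next write $\inf m=j+y$ with $0\le j<d$ and $y\in[0,1]$. Then $u_j\le1-y$, and $u_i=0$ for $i<j$. Equation~\eqref{eq:m} with index $j+1$ gives
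\[
\frac{j+y}{j+1}\ge\frac1{\lambda w_{j+1}}-(1-y)\Big(\frac{w_j}{w_{j+1}}-\frac j{j+1}\Big),
\]
which rearranges to $\lambda w(j+y)\ge1$. Thus $m\equiv k+p$ and $u=\pi^*$.
\end{proof}

\begin{thm}\label{thm:greedy}
In the model of Section~\ref{sec:model}, the gap of the graded greedy scheme satisfies the following.
\begin{enumerate}[(i)]
\item If $F$ is of Thorin type and $\log n\le L=o(n)$, then $\Delta\le C(L/n+e^{-cL})$. In particular, $\Delta=O(\Delta_n^*)$ when $L$ is a sufficiently large constant multiple of $\log n$, and $\Delta=O(\Delta^*_n\log\log n)$ for the parameter-free choice $L=\lceil\log n\log\log n\rceil$.
\item Suppose that $F$ has a density, and that $\hat K$ has a zero with $\re z>0$ and none with $\re z=0$. If $L=\omega(\log n)$ and $L=o(\sqrt n)$, then $\Delta\ge c/\log n$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) For $t\ge n+1$, Lemmas~\ref{lem:regular} and~\ref{lem:global} show that $G_t$ fails with probability at most $Cne^{-n^{1/3}}$. The bound follows from~\eqref{eq:greedyY} and Lemma~\ref{lem:gap}. The comparisons with $\Delta_n^*$ follow from Theorem~\ref{thm:min}.

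(ii) We may assume $\limsup_TP_b\le1/2$. Take $H$ from Corollary~\ref{cor:small} for the $\eta$ used in~\eqref{eq:greedyY}, and put $r_n=\sigma^{-1}\log n$. Let $\mathcal E_t$ be the event that $[t-1-H,\,t+r_n+H]$ is regular and that the integral of $Y$ over this interval is at most $1/H$. By the corollary, $\mathcal E_t$ implies $G_{t+r}$ for all $r\in[0,r_n]$. So~\eqref{eq:greedyY} gives
\[
\sqrt n\,\E[\Upsilon(t);\mathcal E_t]\le C\sqrt n\,\big(L/n+e^{-cL}+e^{-\sigma r_n}\big)\longrightarrow0 .
\]
By Lemma~\ref{lem:zero}, the long-run average probability that $\mathcal E_t$ fails is then at least $\delta_0/2$. By Markov's inequality and Lemmas~\ref{lem:gap} and~\ref{lem:regular}, it is at most $C\Delta\log n+o(1)$. Hence $\Delta\ge c/\log n$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We studied the best achievable performance of a large loss system with adaptive multiserver jobs, for a strictly concave speed-up, a fixed non-degenerate load and general job sizes. For minimum-phase sizes, the optimal gap is asymptotic to $C^*\log n/n$ with an insensitive constant. For non-minimum-phase sizes it is of order $1/\sqrt n$. The graded greedy scheme nearly attains the optimal order for sizes of Thorin type without knowing the parameters of the system. Under the conditions of Theorem~\ref{thm:greedy}(ii), it converges more slowly than any power of $n$ and is far worse than the static scheme. A comparison of schemes made under exponential sizes can thus be reversed when the sizes are nearly constant.

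Several questions remain open. We have not determined the optimal gap when $\hat K$ has no zero in the open right half-plane but either vanishes on the imaginary axis or comes from a distribution without a density. We do not know whether the graded greedy scheme is nearly optimal for all minimum-phase sizes, or whether its gap stays bounded away from zero in the setting of Theorem~\ref{thm:greedy}(ii). It would also be interesting to combine general sizes and concave speed-up with the sampling of servers studied in~\cite{GMGM}.

\appendix

\section{Tail Bounds}\label{app:tail}

Let job $e$ arrive at time $T_e$, have size $S_e$, and be given $J_e$ servers. Let $\mathcal F_t$ be $\mathcal H_t$ enlarged by the sizes of all jobs that have arrived by time $t$. With respect to $(\mathcal F_t)$, the marked point process $(T_e,J_e,S_e)$ has intensity $n\lambda A_j(r)\,dr\,F(dx)$. For bounded deterministic functions $h=(h_0,\dots,h_d)$ with $\sum_j\int\E|h_j(r,S)|\,dr<\infty$, put
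\[
\Sigma[h]=\sum_eh_{J_e}(T_e,S_e),\qquad\bar\Sigma[h]=n\lambda\sum_{j=0}^d\int_0^\infty A_j(r)\,\E[h_j(r,S)]\,dr,\qquad M[h]=\Sigma[h]-\bar\Sigma[h].
\]
By the martingale theory of point processes~\cite[Chapter~VIII]{Bremaud}, $M[h]$ is the terminal value of a mean-zero $(\mathcal F_t)$-martingale, obtained by restricting to arrivals up to time $t$, and
\begin{equation}\label{eq:iso}
\E|M[h]|^2=\E\,\bar\Sigma[|h|^2].
\end{equation}
For real $h$, the exponential supermartingale gives
\begin{equation}\label{eq:exp}
\E\exp\big(\Sigma[h]-\bar\Sigma[e^h-1]\big)\le1 .
\end{equation}
Applying this to multiples of $h$ yields Bernstein's inequality: if $\bar\Sigma[h^2]\le V$ for a constant $V$, then
\begin{equation}\label{eq:bernstein}
\Prob(|M[h]|\ge y)\le2\exp\Big(-\frac{y^2}{2V+2\|h\|_\infty y}\Big),\qquad y>0 .
\end{equation}

\section{Results on Transforms}\label{app:analysis}

\begin{enumerate}[(i)]
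\item \emph{Wiener's theorem}~\cite[Chapter~9]{Rudin}. If $K\in L^1(\R)$ has a Fourier transform without zeros, $u\in L^\infty(\R)$ and $K*u=0$, then $u=0$ almost everywhere.

\item \emph{Paley--Wiener theorem}~\cite[Chapter~2]{GLS}. If $g\in L^1[0,\infty)$ and $1+\hat g$ has no zero with $\re z\ge0$, then $1/(1+\hat g)=1+\hat g_1$ for some $g_1\in L^1[0,\infty)$.

\item \emph{G\"artner--Ellis theorem}~\cite[Theorem~2.3.6]{DZ}. Suppose that $\nu_n\to\infty$ and $\nu_n^{-1}\log\E[e^{\theta Z_n}]\to\Gamma(\theta)$ for all real $\theta$, where $\Gamma$ is finite, smooth and strictly convex. Then, for $\theta>0$,
\[
\liminf_n\nu_n^{-1}\log\Prob\big(Z_n>\nu_n\Gamma'(\theta)\big)\ge\Gamma(\theta)-\theta\Gamma'(\theta).
\]

\item \emph{Complete Bernstein functions}~\cite[Chapters~2, 6 and~7]{SSV}. A complete Bernstein function has the form $a_0+a_1z+\int_0^\infty(1-e^{-zr})g(r)\,dr$, where $a_0,a_1\ge0$, $g$ is completely monotone, and $\int\min(1,r)g(r)\,dr<\infty$. A Stieltjes function is a nonnegative constant plus the Laplace transform of a locally integrable, completely monotone function. A nonzero function is a complete Bernstein function if and only if its reciprocal is a Stieltjes function. Both classes are closed under weighted geometric means and finite pointwise limits. The function $(y+a_1z)/(y+a_2z)$ is a complete Bernstein function when $y>0$ and $a_1\ge a_2\ge0$.
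\end{enumerate}

\end{document}
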